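# Sample complexity of testing the manifold hypothesis in high intrinsic dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The known bounds on the number of samples needed to fit a manifold to data, or to test whether one fits, are independent of the ambient dimension but exponential in the intrinsic dimension $d$. We determine when this exponential dependence is necessary. Consider connected manifolds of bounded diameter whose geodesics have $k$-th derivative at most $k!\,\tau_k^{1-k}$. If $\sum_k\tau_k/k=\infty$, then Empirical Risk Minimization attains any fixed error from a number of samples that is *polynomial* in $d$, for every distribution on a unit ball of any dimension. If the sum converges, every test with a sufficiently small fixed error needs $e^{\Omega(d)}$ samples. The boundary is therefore the Denjoy–Carleman condition for quasi-analyticity. Both statements follow from bounds of the form $\binom{d+q}{d}^{\Theta(1)}$, with $q$ explicit, that hold for every smoothness class, dimension and error. For analytic manifolds in high dimension, the sample complexity is $d^{\Theta(\log(1/\epsilon))}$. From noiseless data, an analytic manifold can also be recovered in Hausdorff distance, together with its diffeomorphism type, using $d^{O(\log d)}$ samples. For Hausdorff recovery, $d^{\Omega(\log d)}$ samples are necessary.

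## 1 Introduction

The manifold hypothesis asserts that high dimensional data lie near a manifold of much smaller dimension $d$. Narayanan and Mitter [16] showed that it can be checked from a sample whose size does not depend on the ambient dimension. Their bound is essentially a covering number of the manifold, and is exponential in $d$. It is thus prohibitive even when $d$ is a few dozen. They also proved an exponential lower bound, using exponentially many disjoint spheres.

This leaves a basic question. Can one test whether data lie near a single connected manifold of bounded size, using far fewer samples than it takes to cover that manifold? We answer this without making any assumption on the distribution. Our main results are as follows.

1. To every smoothness class we attach an explicit radius $\rho_q(\epsilon)$. Roughly, it is the distance over which $q$ derivatives at a point determine the manifold to within $\epsilon$. If $(1+q/d)\rho_q(\epsilon)$ is large, then $\binom{d+q}{d}^{O(1)}\tilde O(\epsilon^{-2})$ samples suffice for fitting and testing (Theorems 1 and 2). If it is small, every test needs $\binom{d+q}{d}^{\Omega(1)}$ samples (Theorem 6).
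2. The sample complexity is polynomial in $d$ at every fixed error if and only if the class is quasi-analytic. Otherwise it is exponential at every sufficiently small error (Corollary 8).
3. For analytic manifolds, the familiar $\epsilon^{-\Theta(d)}$ becomes $\epsilon^{-\Theta(\log d)}$ (Corollary 9).
4. Recovering a whole analytic manifold in Hausdorff distance takes $d^{\Theta(\log d)}$ noiseless samples. The estimate is diffeomorphic to the true manifold (Theorem 10).

For the upper bounds, we cover the manifold by a few large polynomial patches instead of many small balls. For the lower bound, we construct algebraic spheres with many nearly independent bumps.

Our results concern sample size, and we claim no efficient algorithm. The two bounds in item 1 match up to the constants in the threshold and in the exponent. For analytic manifolds the degree of the polynomial grows exponentially with the curvature, and we prove that it must.

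## 2 Connections and related work

Fefferman, Mitter and Narayanan [8] improved the bound of [16] to roughly $V(\tau^{-d}+(\tau\epsilon)^{-d/2})\epsilon^{-2}$ for manifolds of volume $V$ and reach $\tau$. Aamari and Levrard [1] used local polynomials to estimate $C^k$ manifolds at rates of order $n^{-k/d}$. The homology of a manifold can be recovered from a sample that covers it [18]. Each of these results requires a sample exponential in $d$. Parameterized manifolds with a kernel regularizer were studied in [19], and algebraic varieties of bounded degree in a given ambient space in [15]. To our knowledge, no bound polynomial in $d$ was known for a class of manifolds defined by bounds on curvature and its derivatives.

For functions on a known domain, the dependence of tractability on smoothness is studied in [10, 20], where Taylor expansions give upper bounds and repeated convolutions give lower bounds. In our problem the manifold is unknown, and the data come with no coordinates on it.

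We use several existing ideas. Extrapolating a quasi-analytic function from its derivatives at one point goes back to Carleman [5], and our proof of Lemma 4 follows Bang [2]. The degree $q$ in our bounds is a version of the Bang degree of [17]. The cutoff function in Section 6 is classical [11, §1.3]. Using a random projection to bound the complexity of a function class, and hiding information in orthogonal directions, are ideas from [16]. The reduction to a single ray in Lemma 11 is that of Brudnyi and Ganzburg [4].

## 3 Upper bounds for Empirical Risk Minimization

Unless stated otherwise, $C$ and $c$ are positive universal constants that may change from line to line, and $0<\epsilon,\delta\le1/2$. Let $B$ be the closed unit ball of $\mathbb R^m$. A *manifold* is a compact $C^\infty$ submanifold of $B$, of dimension $d$ and without boundary. For a distribution $\mathcal P$ on $B$, put
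$$\mathcal L(\mathcal M,\mathcal P)=\int \mathbf d(x,\mathcal M)^2\,d\mathcal P(x).$$
We write $\mathcal P_s$ for the empirical distribution of $s$ independent samples.

Let $\mathcal F$ be a class of manifolds, and let $\mathrm{OPT}=\inf_{\mathcal M\in\mathcal F}\mathcal L(\mathcal M,\mathcal P)$. To *fit* is to output a member of $\mathcal F$ with loss at most $\mathrm{OPT}+\epsilon$. To *test* is to decide, for a given $t$, between $\mathrm{OPT}\le t$ and $\mathrm{OPT}\ge t+\epsilon$. Empirical Risk Minimization (ERM) minimizes $\mathcal L(\cdot,\mathcal P_s)$ to within $\epsilon/2$. It solves both problems whenever
$$\sup_{\mathcal M\in\mathcal F}|\mathcal L(\mathcal M,\mathcal P_s)-\mathcal L(\mathcal M,\mathcal P)|\le\epsilon/5.\tag{1}$$

Recall that $\mathcal M$ has *reach* at least $\tau$ if and only if
$$\mathbf d(y-x,T_x\mathcal M)\le |y-x|^2/(2\tau)\quad\text{for all }x,y\in\mathcal M.\tag{2}$$
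In that case, if $n$ is normal at $x$ and $|n|<\tau$, then $x$ is the unique point of $\mathcal M$ nearest to $x+n$ [7, Theorems 4.8 and 4.18].

### 3.1 Bounded higher curvatures

**Definition 1.** A *profile* $\boldsymbol\tau$ is a sequence $1\ge\tau_1=\tau_2\ge\tau_3\ge\dots\ge0$ with $\tau_2>0$. Put $\beta_k=k!\,\tau_k^{1-k}$. A manifold *has profile* $\boldsymbol\tau$ if every unit speed geodesic $\gamma$, viewed as a curve in $\mathbb R^m$, satisfies
$$|\gamma^{(k)}|\le\beta_k\quad\text{for all }k\ge1.$$
Let $\mathcal G(d,D,\boldsymbol\tau)$ be the class of connected manifolds with this profile and with geodesic diameter at most $D$.

The condition for $k=2$ is the usual bound on extrinsic curvature. Taking $\tau_k=0$ for $k>r$ gives a $C^r$ class, and a constant profile gives an analytic class.

**Definition 2.** For an integer $q\ge1$, the *radius of order $q$* is
$$\rho_q(\epsilon)=\sum_{k=1}^q\ \max_{k\le j\le q}\left(\frac{\epsilon}{\beta_j}\right)^{1/j}.$$

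It is nondecreasing in $q$. For $A\ge1$ and $k\le q$, it satisfies
$$\rho_q(\epsilon/A)\ge\rho_q(\epsilon)/A,\qquad \rho_q(\epsilon)\ge k(\epsilon/\beta_k)^{1/k}.\tag{3}$$

**Theorem 1.** *Let $\mathcal F$ be a class of manifolds with profile $\boldsymbol\tau$, each of which is covered by $U$ geodesic balls of radius $\rho_q(\epsilon)/1000$. Put $K=Ud\binom{d+q-1}{d}$. If*
$$s\ge\frac{C}{\epsilon^2}\left(K\log^4\frac{2K}{\epsilon}+\log\frac1\delta\right),\tag{4}$$
*then for every $m$ and $\mathcal P$, (1) holds with probability at least $1-\delta$.*

The proof is in Section 4. The choices $q=1$ and $q=2$ give the covering scales $\epsilon$ and $\sqrt{\tau_2\epsilon}$ of [16] and [8]. For larger $q$, a single ball may be enough.

### 3.2 Bounded diameter

**Theorem 2.** *Let $\mathcal F\subseteq\mathcal G(d,D,\boldsymbol\tau)$, and suppose that $(1+q/d)\rho_q(\epsilon)\ge2000D$. Then (1) holds with probability at least $1-\delta$ as soon as*
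$$s\ge\frac{C}{\epsilon^2}\left(\binom{d+q}{d}^{A}\log^4\frac2\epsilon+\log\frac1\delta\right),$$
*where $A=3$ if $q\le d$, and $A=C(1+D/\tau_2)$ otherwise.*

*Proof.* If $q\le d$, apply Theorem 1 with $U=1$ and $K\le\binom{d+q}{d}^2$.

In general, the Gauss equation bounds the sectional curvatures below by $-2\beta_2^2\ge-(3/\tau_2)^2$. By the Bishop–Gromov inequality [9], for $r\le D$ every geodesic ball of radius $r/2$ carries a fraction at least $(r/2D)^de^{-3Dd/\tau_2}$ of the volume. So the manifold is covered by at most
$$\left(2De^{3D/\tau_2}/r\right)^d\tag{5}$$
balls of radius $r$. If $q>d$, take $r=Dd/q\le\rho_q(\epsilon)/1000$ and use $\binom{d+q}{d}\ge(1+q/d)^d$. □

## 4 Relating higher curvatures to polynomial approximation

In this section $\beta_1,\dots,\beta_q$ are finite. Let $(\log\bar\beta_k)_{k=0}^q$ be the greatest convex minorant of $(\log\epsilon,\log\beta_1,\dots,\log\beta_q)$. Call $k$ a *contact index* if the two sequences agree at $k$. Both $0$ and $q$ are contact indices. The ratios
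$$a_k=\bar\beta_{k-1}/\bar\beta_k\qquad(1\le k\le q)$$
are nonincreasing. If $i<j$ are consecutive contact indices, then $a_{i+1}=\dots=a_j$.

**Lemma 3.** $\sum_ka_k\le\rho_q(\epsilon)\le e\sum_ka_k$.

*Proof.* The geometric means $G_j=(a_1\cdots a_j)^{1/j}=(\epsilon/\bar\beta_j)^{1/j}$ are nonincreasing. They satisfy $G_j\ge(\epsilon/\beta_j)^{1/j}$, with equality at contact indices. So the $k$-th term of $\rho_q$ is at most $G_k$, and Carleman's inequality $\sum G_k\le e\sum a_k$ gives the upper bound. If $j$ is the first contact index with $j\ge k$, then $a_k=a_j\le G_j=(\epsilon/\beta_j)^{1/j}$. This gives the lower bound. □

**Lemma 4.** *Let $\ell=e^{-1}\sum_ka_k$. There are real numbers $\lambda_0,\dots,\lambda_{q-1}$ such that every $f\in C^q[0,\ell]$ with $|f^{(k)}|\le\beta_k$ for $1\le k\le q$ satisfies*
$$\Big|f(\ell)-\sum_{k<q}\lambda_kf^{(k)}(0)\Big|\le\epsilon .$$

*Proof.* Suppose first that $f^{(k)}(0)=0$ for all $k<q$. Put $T_j=e^{-1}\sum_{k>j}a_k$. We show by downward induction over the contact indices $j$ that
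$$|f^{(k)}(T_j)|\le e^{k-j}\bar\beta_k\qquad(0\le k\le j).\tag{6}$$
This holds for $j=q$. Assume it for some $j\ge1$, and let $i$ be the preceding contact index. Put
$$h(t)=\max\Big(1,\ \max_{k<j}\,e^{j-k}|f^{(k)}(t)|/\bar\beta_k\Big).$$
We have $|f^{(j)}|\le\bar\beta_j$ everywhere, and $a_{k+1}\ge a_j$ for $k<j$. Hence
$$e^{j-k}|f^{(k+1)}(t)|/\bar\beta_k\le(e/a_j)\,h(t)\qquad(k<j).$$
Integrating gives $h(t)\le1+(e/a_j)\int_{T_j}^th$. Since $T_i-T_j=(j-i)a_j/e$, Gronwall's inequality yields $h(T_i)\le e^{j-i}$, which implies (6) for $i$. At $j=0$, (6) says that $|f(\ell)|\le\epsilon$.

Thus the functional $f\mapsto f(\ell)$ is bounded by the seminorm $\epsilon\max_{1\le k\le q}\|f^{(k)}\|_\infty/\beta_k$ on the subspace where $f(0)=\dots=f^{(q-1)}(0)=0$. By the Hahn–Banach theorem, it has an extension $\Lambda$ to $C^q[0,\ell]$ with the same bound. The functional $f(\ell)-\Lambda f$ vanishes on that subspace, so it is a linear combination of $f(0),\dots,f^{(q-1)}(0)$. □

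The coefficients $\lambda_k$ do not depend on $f$. We can therefore use them on all geodesics through a point at once, with no loss depending on $d$ or $m$.

*Proof of Theorem 1.* Infinite values of $\beta_k$ contribute nothing to $\rho_q$, so by decreasing $q$ we may assume $\beta_q<\infty$. Apply Lemma 4 with $\epsilon'=\epsilon/100$. By Lemma 3 and (3), $\ell\ge\rho_q(\epsilon)/1000$.

Let $x\in\mathcal M$, and identify $T_x\mathcal M$ with $\mathbb R^d$. The map
$$p_x(v)=\sum_{k<q}\lambda_k\,\frac{d^k}{dt^k}\Big|_{t=0}\exp_x(tv)$$
is a polynomial in $v$ of degree less than $q$. Applying Lemma 4 to $f(t)=\langle\exp_x(tv),w\rangle$ for all unit vectors $w$ gives
$$|\exp_x(\ell v)-p_x(v)|\le\epsilon'\qquad(|v|\le1).$$
The points $\exp_x(\ell v)$ fill the geodesic ball of radius $\ell$ about $x$. So $\mathcal M$ is within Hausdorff distance $\epsilon'$ of a union $S$ of $U$ polynomial images of the unit ball $B^d\subset\mathbb R^d$. On $B$, the squared distances to $\mathcal M$ and to $S$ differ by at most $5\epsilon'$. Theorem 5 below, applied with error $\epsilon/10$, now gives (1). □

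## 5 Bounding the complexity of polynomial patches using random projections

**Theorem 5.** *Let $\mathcal S$ be the class of sets $\bigcup_{i\le U}p_i(B^d)$, where each $p_i:\mathbb R^d\to\mathbb R^m$ is a polynomial of degree less than $q$ with $|p_i|\le2$ on $B^d$. If (4) holds, then with probability at least $1-\delta$,*
$$\sup_{S\in\mathcal S}|\mathcal L(S,\mathcal P_s)-\mathcal L(S,\mathcal P)|\le\epsilon.$$

*Proof.* Put $n=\binom{d+q-1}{d}$. Fix $x_1,\dots,x_s\in B$ and $s^{-1/2}\le\eta\le1$.

Kellogg's inequality [13] states that a real polynomial $p$ of degree at most $q$ satisfies $|\nabla p|\le q^2\sup_{B^d}|p|$ on $B^d$. So each $p_i$ is $2q^2$-Lipschitz. Let $Z$ be an $\eta/(2q^2)$-net of $B^d$ with $|Z|\le(6q^2/\eta)^d$.

Let $R:\mathbb R^m\to\mathbb R^g$ be a normalized Gaussian matrix, where $g=\lceil C\eta^{-2}\log(s+U|Z|)\rceil$. Call $R$ *good* for $S$ if it preserves all distances among $0$, the points $x_j$, and the points $p_i(z)$ with $z\in Z$, up to a factor $1\pm\eta$. By the Johnson–Lindenstrauss lemma [12], this has probability at least $1/2$ for each $S$. When it happens,
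$$\Big|\mathbf d(x_j,S)-\min_{i,z}|Rx_j-Rp_i(z)|\Big|\le4\eta\quad\text{for all }j.\tag{7}$$

Suppose that $N$ sets in $\mathcal S$ have distance vectors $(\mathbf d(x_j,S))_{j\le s}$ that are pairwise more than $9\eta$ apart in $\ell_\infty$. Some $R$ is good for at least $N/2$ of them. By (7), the corresponding arrays $(Rp_i(z))_{i,z}$ are pairwise more than $\eta$ apart in the norm $\max_{i,z}|\cdot|$. They lie in the ball of radius $4$ of a normed space of dimension at most $Ung$. Comparing volumes gives $N\le2(9/\eta)^{Ung}$. Since $q\le n\le s$ and $U\le s$, we obtain
$$\log N\le CK\eta^{-2}\log^2s.$$

The distances are at most $3$, so the same bound holds for the squared distances, with a different $C$. Dudley's entropy integral, truncated at $s^{-1/2}$, bounds their Rademacher average by $C\sqrt{K/s}\,\log^2s$ [6]. By symmetrization and the bounded differences inequality [3], the supremum in the theorem is at most
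$$C\sqrt{K/s}\,\log^2s+C\sqrt{\log(1/\delta)/s}$$
with probability at least $1-\delta$. Under (4), this is at most $\epsilon$. The supremum is measurable because $\mathcal S$ is separable in the Hausdorff metric. □

## 6 Minimax lower bounds

**Theorem 6.** *There are universal constants $\tau_0,c_0,c>0$ with the following property. Let $\tau_2\le\tau_0$, $D\ge\pi$ and $q\ge2$, and suppose that*
$$(1+q/d)\,\rho_q(\epsilon)\le c_0 .$$
*Then for all sufficiently large $m$ and a suitable threshold $t$, any test for $\mathcal G(d,D,\boldsymbol\tau)$ that is correct with probability $2/3$ needs*
$$s\ge c\binom{d+q}{d}^{c}$$
*samples. This remains true for the subclass of manifolds that are diffeomorphic to $S^d$, have reach at least $\tau_2$, and have volume at most that of the unit sphere $S^d$.*

The hard manifolds are graphs over a sphere. The following lemma is proved in the appendix.

**Lemma 7.** *Let $1\le R_2\le R_3\le\cdots$, and let $g:S^d\to\mathbb R^N$ be smooth. Suppose that along every unit speed great circle, $|g|\le1/2$, $|g'|\le1/2$, and $|g^{(k)}|\le k!R_k^{k-1}$ for $k\ge2$. Then $\{(u/2,g(u)):u\in S^d\}$ is a manifold with diameter at most $\pi$, volume at most that of $S^d$, and reach at least $c/R_2$. Its unit speed geodesics satisfy $|\gamma^{(k)}|\le k!(CR_k)^{k-1}$ for $k\ge2$.*

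*Proof of Theorem 6.* Let $\zeta$ be a small universal constant, fixed in Step 3. The constants $C$ in Steps 1–3 do not depend on it. We take $\tau_0\le\zeta$ and $c_0\le\zeta/64$.

We begin with two reductions. If some $\tau_k$ vanish, we construct manifolds with a more restrictive profile, in which the zeros are replaced by a tiny positive number. This at most doubles $\rho_q$.

We may also assume that $q\le c_1d$ or $q\ge1000d$, where $c_1$ is a small universal constant. Indeed, between these values $\binom{d+q}{d}\le e^{Cd}$, and we replace $q$ by $\lfloor c_1d\rfloor$. If that is less than $2$, then $d$ is bounded and the theorem is trivial.

Put $w=\min(1/2,d/q)$. Our assumptions give
$$\rho_q(\epsilon)\le\zeta w/16.\tag{8}$$

*Step 1: a polynomial cutoff.* Let $b_k=16a_k/\zeta$, with $a_k$ as in Section 4. By Lemma 3 and (8), $\sum b_k\le w$. Let $\xi_1,\dots,\xi_q$ be independent and uniform on $[0,1]$, and put
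$$\phi_0(z)=8\epsilon\;\mathbb P\Big[1-\sum_kb_k\xi_k\le z\Big].$$
Then $\phi_0=0$ on $[0,1-w]$ and $\phi_0(1)=8\epsilon$. The derivative of a uniform density on an interval of length $b$ is a measure of total variation $2/b$. Hence, for $1\le k\le q$,
$$\|\phi_0^{(k)}\|_{L^\infty}\le\frac{8\epsilon\,2^{k-1}}{b_1\cdots b_k}\le\zeta^k\bar\beta_k\le\zeta^k\beta_k .$$
Let $\phi$ be the Bernstein polynomial
$$\phi(z)=\sum_{j=0}^q\phi_0(j/q)\binom qjz^j(1-z)^{q-j}.\tag{9}$$
On $[0,1]$, its $k$-th derivative is $q!/(q-k)!$ times an average of $k$-th differences of $\phi_0$ with step $1/q$. Therefore, on $[0,1]$,
$$0\le\phi\le\phi(1)=8\epsilon,\qquad|\phi^{(k)}|\le\zeta^k\beta_k\quad(1\le k\le q).\tag{10}$$

*Step 2: placing the bumps.* We will choose $v_1,\dots,v_N\in S^d$ with $N\ge\binom{d+q}{d}^c$, and define
$$g(u)=\big(\phi(\langle u,v_i\rangle^2)\big)_{i\le N}.$$
For a unit speed great circle $u(\theta)$, put $z_i(\theta)=\langle u(\theta),v_i\rangle^2$. Then $z_i(\theta)=\omega_i\cos^2(\theta-\theta_i)$, where $\theta_i$ is real and $\omega_i$ is the squared length of the projection of $v_i$ onto the plane of the circle. For complex $|\theta|\le1/2$, it follows that
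$$|z_i(\theta)|\le2\omega_i,\qquad|z_i(\theta)-z_i(0)|\le2|\theta|.\tag{11}$$

We claim that the $v_i$ can be chosen so that, for every such $u(\cdot)$, there is a set $I$ of at most $64$ indices with
$$\sum_{i\notin I}|\phi(z_i(\theta))|^2\le C\epsilon^2\quad\text{for all complex }|\theta|\le w.\tag{12}$$

Suppose first that $q\le c_1d$, so that $w=1/2$. Put $N=\lceil(d/q)^{q/8}\rceil$ and $\kappa=(q/d)^{1/4}$. Two random unit vectors satisfy $|\langle v,v'\rangle|>\kappa$ with probability at most $2e^{-d\kappa^2/2}$. Since $N^2e^{-d\kappa^2/2}<1$, we can arrange that $|\langle v_i,v_j\rangle|\le\kappa$ for all $i\ne j$.

The Gram matrix of any $j$ of these vectors has norm at most $1+j\kappa$. So the $j$-th largest $\omega_i$ is at most $2(1/j+\kappa)$. Let $I$ index the $64$ largest. Only terms with $j>q/2$ occur in (9), so $|\phi(z)|\le8\epsilon(8|z|)^{q/2}$ for $|z|\le1$. By (11), the sum in (12) is at most
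$$(8\epsilon)^2\Big(\sum_{j>64}(64/j)^q+N(64\kappa)^q\Big)\le C\epsilon^2,$$
because $q\ge2$ and $c_1$ is small.

Suppose next that $q\ge1000d$, so that $w=d/q$. Put $\Delta=10\sqrt{d/q}$, and let the $v_i$ represent a maximal $\Delta$-separated set in the projective space $S^d/\pm$. A ball of radius $\Delta$ there has normalized volume at most $\sin^d\Delta$. Hence $N\ge(q/100d)^{d/2}$.

Let $\vartheta_i$ be the projective distance from $u(0)$ to $v_i$, so that $z_i(0)=\cos^2\vartheta_i$. Only terms with $q-j\le d$ occur in (9). Therefore $|\phi(z)|\le8\epsilon\,2^d(|z|+|1-z|/2)^q$, and (11) gives
$$|\phi(z_i(\theta))|\le8\epsilon\,2^d\exp\left(3d-\tfrac q2\sin^2\vartheta_i\right)\qquad(|\theta|\le w).$$
At most one index has $\vartheta_i<\Delta/2$, and we put it in $I$. By volume comparison, at most $(j+2)^d$ indices have $j\Delta/2\le\vartheta_i<(j+1)\Delta/2$. For these, $q\sin^2\vartheta_i\ge10j^2d$. So the sum in (12) is at most
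$$(8\epsilon)^2\sum_{j\ge1}\left(4(j+2)e^{6-10j^2}\right)^d\le C\epsilon^2.$$
In both cases $N\ge\binom{d+q}{d}^c$, and the claim follows.

*Step 3: the graph belongs to the class.* Fix $1\le k\le q$. We bound the $k$-th derivative of $g(u(\theta))$ at $\theta=0$. By Cauchy's estimate and (12), the coordinates outside $I$ contribute a vector of norm at most $C\epsilon\,k!\,w^{-k}$. By (8) and (3), this is at most $C\zeta^k\beta_k$.

For $i\in I$, replace $\phi$ by its Taylor polynomial $\tilde\phi$ of degree $k$ at $z_i(0)$. This does not change the derivative in question. For complex $|\theta|\le\tau_k/(4\zeta)$, (10) and (11) give
$$|\tilde\phi(z_i(\theta))-\tilde\phi(z_i(0))|\le\sum_{j=1}^k\zeta^j\tau_k^{1-j}\left(\frac{\tau_k}{2\zeta}\right)^j\le\tau_k.$$
By Cauchy's estimate, the derivative is at most $(4\zeta)^k\beta_k$.

The great circle and its starting point were arbitrary. Hence, along every great circle,
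$$|g|\le C\epsilon,\qquad|g^{(k)}|\le(C\zeta)^k\beta_k\tag{13}$$
for $1\le k\le q$. The function $g(u(\theta))$ is a trigonometric polynomial of degree at most $2q$. For $k>q$, Bernstein's inequality therefore gives $\|g^{(k)}\|_\infty\le(2q)^{k-q}\|g^{(q)}\|_\infty$. Since $\tau_k\le\tau_q\le\zeta$, (13) holds for these $k$ too.

Now apply Lemma 7 with $R_k=C\zeta/\tau_k$, noting that $\epsilon\le c_0$ by (3). If $\zeta$ is small enough, the graph $\mathcal M$ of $g$ has profile $\boldsymbol\tau$ and all the other properties listed in the theorem.

*Step 4: two distributions that cannot be distinguished.* Write $\mathbb R^m=\mathbb R^{d+1}\oplus\mathbb R^{m'}$, and let $e_1,\dots,e_{m'}$ be the standard basis of the second summand. For an injection $\sigma:[N]\to[m']$, let $\mathcal P^\sigma$ be uniform on the points $(v_i/2,e_{\sigma(i)}/2)$. Place the $i$-th coordinate of $g$ along $e_{\sigma(i)}$. The resulting copy $\mathcal M^\sigma$ of $\mathcal M$ satisfies
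$$\mathcal L(\mathcal M^\sigma,\mathcal P^\sigma)\le\tfrac14-8\epsilon+\sup|g|^2\le\tfrac14-4\epsilon,$$
provided $c_0$ is small.

Let $\mathcal Q$ be uniform on all the points $(v_i/2,e_j/2)$. By (5), every $\mathcal N\in\mathcal G(d,D,\boldsymbol\tau)$ has an $\epsilon/2$-net of size at most some $n_0$ that is independent of $m$. Hence, for large $m'$,
$$\mathcal L(\mathcal N,\mathcal Q)\ge\frac14-\frac1{m'}\sum_j\sup_{y\in\mathcal N}\langle y,e_j\rangle\ge\frac14-\frac\epsilon2-\sqrt{\frac{n_0}{m'}}\ge\frac14-\epsilon .$$

Choose $\sigma$ uniformly at random. Conditional on no index $i$ or $j$ being repeated, $s$ samples from $\mathcal P^\sigma$ have the same law as $s$ samples from $\mathcal Q$. So the two laws are within $s^2/N$ in total variation. A test with threshold $t=\frac14-4\epsilon$ therefore needs $s\ge\sqrt{N/3}$. □

A rule that fits with probability $5/6$ from $s$ samples also distinguishes $\mathcal P^\sigma$ from $\mathcal Q$, once its output is evaluated on $C/\epsilon^2$ further samples. So the same lower bound holds for $s+C/\epsilon^2$.

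## 7 Implications

In this section $\tau_2\le\tau_0$ and $D\ge\pi$, and we decrease the universal constant $\tau_0$ when necessary. Let $s(d,\epsilon)$ be the least number of samples that suffices to test $\mathcal G(d,D,\boldsymbol\tau)$ with probability $2/3$, for every threshold and every ambient dimension. All the upper bounds on $s(d,\epsilon)$ below hold for fitting as well.

### 7.1 A dichotomy

**Corollary 8.** *Fix $D$ and $\boldsymbol\tau$.*

*(a) If $\sum_k\tau_k/k=\infty$, then $s(d,\epsilon)$ is bounded by a polynomial in $d$, for every fixed $\epsilon$.*

*(b) If $\sum_k\tau_k/k<\infty$, then $s(d,\epsilon)=e^{\Theta(d)}$ for every sufficiently small fixed $\epsilon$.*

*Proof.* We have $(\epsilon/\beta_k)^{1/k}\ge\epsilon\tau_k/k$. So in case (a), some $q$ independent of $d$ has $\rho_q(\epsilon)\ge1000D$. Theorem 1 applies with $U=1$ and $K\le(d+1)^q$.

For (b), considering separately $\tau_k\ge4^{-k}$ and $\tau_k<4^{-k}$ shows that $\tau_k^{1-1/k}\le4\tau_k+4^{1-k}$. Hence
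$$\sup_{j\ge k}(\epsilon/\beta_j)^{1/j}\le e\,(4\tau_k+4^{1-k})/k .$$
The right side is summable, and the left side tends to $0$ with $\epsilon$ for each $k$. By dominated convergence, $\sup_q\rho_q(\epsilon)\to0$ as $\epsilon\to0$. For small $\epsilon$, Theorem 6 therefore applies with $q=d$. The upper bound is Theorem 2 with $q=\lceil2000Dd/\epsilon\rceil$. □

In particular, infinite differentiability is not enough. The Gevrey profiles $\tau_k\asymp k^{-\alpha}$ are exponentially hard for every $\alpha>0$, whereas $\tau_k\asymp1/\log k$ is polynomial. Some bound on size is also needed in (a), since the disjoint spheres of [16] are analytic.

### 7.2 Analytic manifolds

**Corollary 9.** *Let $\tau_k=\tau$ for all $k$, and suppose that $L:=\log(\tau/\epsilon)\ge2$. Then*
$$e^{c/\tau}L\ \le\ \frac{\log s(d,\epsilon)}{\log d}\ \le\ e^{CD/\tau}L .$$
*The upper bound holds for all $d\ge2$, and the lower bound for all $d$ sufficiently large in terms of $\tau$ and $\epsilon$.*

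*Proof.* Here $(\epsilon/\beta_j)^{1/j}=\tau e^{-L/j}/(j!)^{1/j}$, which is within a factor $e$ of $\tau e^{-L/j}/j$. The latter is largest at $j=L$. So for $q\ge L$, the radius $\rho_q(\epsilon)$ is within universal constant factors of $\tau(1+\log(q/L))$. Apply Theorem 1 with $U=1$ and $q=\lceil Le^{CD/\tau}\rceil$, and Theorem 6 with $q=\lceil Le^{c/\tau}\rceil$. □

### 7.3 Recovering the whole manifold and its topology

A small squared loss ordinarily says nothing about parts of the manifold that carry little mass. For analytic manifolds it controls those parts too.

Let $\mathcal A$ consist of the members of $\mathcal G(d,D,\boldsymbol\tau)$ with reach at least $\tau$, where $\tau_k=\tau$ for all $k$ and $d\ge2$. Constants $C',c'$ depend only on $\tau$ and $D$.

**Theorem 10.** *Let $\mathcal P$ be supported on an unknown $\mathcal M\in\mathcal A$, with density at most $4$ with respect to the normalized volume.*

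*(a) From $d^{\,C'\log d\,\log(1/\epsilon)}\log(2/\delta)$ samples, ERM over $\mathcal A$, run to sufficient accuracy, returns with probability at least $1-\delta$ a manifold that is diffeomorphic to $\mathcal M$ and within Hausdorff distance $\epsilon$ of it.*

*(b) For large $d$, any rule that achieves Hausdorff distance $1/20$ with probability $2/3$ needs $d^{\,c\log d}$ samples, even when $m=d+2$.*

Part (a) requires no lower bound on the density. It rests on the following lemma, proved in the appendix.

**Lemma 11.** *Let $\mathcal M,\mathcal N\in\mathcal A$. Suppose that $\mathbf d(x,\mathcal N)^2\le\eta$ on a subset of $\mathcal M$ of normalized volume at least $1/8$, where $\eta\le d^{-C'}$. Then $\mathcal M$ and $\mathcal N$ are diffeomorphic, and their Hausdorff distance is at most $C'\eta^{c'/\log d}$.*

*Proof of Theorem 10.* (a) Take $\eta=d^{-C'\log(1/\epsilon)}$, and run ERM with error $\eta/2$. As in Corollary 9, Theorem 1 applies with $U=1$ and $q=\lceil C'\log(1/\eta)\rceil$, so the stated number of samples suffices. The output $\mathcal N$ has loss at most $\eta/2$. By Markov's inequality, $\mathbf d(x,\mathcal N)^2\le\eta$ on a set of probability at least $1/2$. This set has normalized volume at least $1/8$, so Lemma 11 applies.

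(b) Let $k=\lfloor\frac18\log d\rfloor$, and let $Z(u)=\langle T,u^{\otimes k}\rangle$ for a standard Gaussian tensor $T$. Let $\mathcal M_\pm$ be the graphs, as in Lemma 7, of
$$g_\pm(u)=\pm u_1^2/8+d^{-3/4}Z(u).$$

Since $\mathbb E(Z(u)-Z(u'))^2\le k|u-u'|^2$, the Sudakov–Fernique inequality shows that $\sup|Z|\le C\sqrt{kd}$ with probability at least $0.99$. On this event, Bernstein's inequality and $k^j\le j!\,e^k$ give $|g_\pm^{(j)}|\le j!/4$ along great circles for all $j\ge0$, once $d$ is large. So $\mathcal M_\pm\in\mathcal A$ by Lemma 7. The maximum of the last coordinate is $1/8+o(1)$ on $\mathcal M_+$ and $o(1)$ on $\mathcal M_-$. An estimate within Hausdorff distance $1/20$ thus reveals the sign.

Let $\varphi_\pm(\cdot\mid u)$ be the normal density with mean $\pm u_1^2/8$ and variance $d^{-3/2}$. Define $\mathcal P_\pm$ by rejection sampling. Propose $(u/2,y)$ with $u$ uniform and $y=g_\pm(u)$, and accept it with probability
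$$\min\big(1,\ \varphi_\mp(y\mid u)/\varphi_\pm(y\mid u)\big).$$
Averaged over $T$, the rejection probability is at most $Cd^{3/4}\,\mathbb Eu_1^2=o(1)$. So with probability $1-o(1)$ over $T$, the acceptance rate is at least $1/2$. When both events hold, $\mathcal P_\pm$ has density at most $4$, because the volume element of the graph varies by a factor of at most $2$.

With probability $1-o(1)$, the first $s$ accepted points occur among the first $2s$ proposals. Given the proposed points $u^{(i)}$, the values $Z(u^{(i)})$ are Gaussian with covariance $\Sigma_{ij}=\langle u^{(i)},u^{(j)}\rangle^k$, and
$$\mathbb E\|\Sigma-I\|_F^2\le4s^2(k/d)^k.$$
Suppose $s\le(d/k)^{k/4}$. By Pinsker's inequality, these values are then within $o(1)$ in total variation of independent standard normals. For independent values, accepted points have density proportional to $\min(\varphi_+,\varphi_-)$ under either sign. So the sign cannot be guessed with probability above $1/2+o(1)$. A successful rule would guess it with probability at least $0.99\cdot\frac23-o(1)$, a contradiction. □

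## A Proofs

Both proofs use the following consequence of the polarization formula. If a vector valued homogeneous polynomial $P$ of degree $j$ satisfies $|P(x)|\le|x|^j$ on $\mathbb R^d$, then
$$|P(z)|\le(2e|z|)^j\quad\text{on }\mathbb C^d.\tag{14}$$

*Proof of Lemma 7.* Let $F(u)=(u/2,g(u))$. Its differential stretches every vector by a factor between $1/2$ and $1$. This gives the bounds on diameter and volume.

If $u$ and $u'$ are at spherical distance $\theta$, then $|F(u')-F(u)|\ge\theta/\pi$. Moreover, $F(u')-F(u)$ is within $CR_2\theta^2$ of the tangent space at $F(u)$. The bound on reach follows from (2).

The last assertion is a dimension-free instance of the stability of Denjoy–Carleman classes under solving differential equations [14]. Fix $k\ge2$ and $u\in S^d$, and put $G=F\circ\exp_u$ and $R=2R_k$. Lines through the origin correspond to great circles. So for $1\le j\le k$, the term of degree $j$ in the Taylor series of $G$ at $0$ is bounded by $R^{j-1}|x|^j$. Replacing $G(x)$ by $RG(x/R)$ reduces us to $R=1$.

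A unit speed geodesic through $G(0)$ has the form $\gamma=G\circ x$, where $x(0)=0$, $|x'(0)|\le2$ and
$$x''=-(DG^TDG)^{-1}DG^T\,D^2G[x',x'].$$
Thus $\gamma^{(k)}(0)$ depends only on the derivatives of $G$ at $0$ up to order $k$, and we may replace $G$ by its Taylor polynomial of degree $k$.

The matrix $DG(0)^TDG(0)$ is at least $I/4$. By (14), the right side of the equation is therefore holomorphic and bounded by $C$ for complex $|x|\le c$ and $|x'|\le3$. By Cauchy's existence theorem, $\gamma$ is holomorphic on a disc of universal radius, with $|\gamma-\gamma(0)|\le C$ there. Cauchy's estimate gives $|\gamma^{(k)}(0)|\le k!\,C^k\le k!\,(C^2)^{k-1}$. Undoing the scaling multiplies this by $R^{k-1}$. □

*Proof of Lemma 11.* We proceed in four steps.

*Step 1: the squared distance is analytic.* Let $p\in\mathcal N$, and let $G=\exp_p$. By the profile and (14), $G$ extends to a bounded holomorphic map on a complex ball of radius $c'$. Also $DG(0)^TDG(0)=I$. Hence, for complex $z$ within $c'$ of $p$, the map
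$$y\mapsto y+DG(y)^T(z-G(y))$$
is a contraction of a small complex ball. Its fixed point $y(z)$ is holomorphic in $z$. For real $z$, the vector $z-G(y(z))$ is normal to $\mathcal N$ and shorter than $\tau$. So $(z-G(y(z)))^T(z-G(y(z)))$ is a holomorphic extension of $\mathbf d(z,\mathcal N)^2$.

Unit speed geodesics $\gamma$ of $\mathcal M$ also extend holomorphically to discs of radius $c'$. Put $h(t)=\mathbf d(\gamma(t),\mathcal N)^2$. We conclude that there is $r=c'$ with the following property: whenever $h(t_0)\le c'$, the function $h$ extends holomorphically to $|t-t_0|\le5r$, with $|h|\le1$.

*Step 2: smallness propagates along a geodesic.* For such a $t_0$, let $J=[t_0-r,t_0+r]$. Suppose that $h\le\alpha$ on a subset of $J$ of length at least $\lambda r$, where $\alpha,\lambda\le1$. For any $n\ge1$, we can choose points $t_1,\dots,t_n\in J$ with $h(t_i)\le\alpha$ and $|t_i-t_j|\ge|i-j|\lambda r/n$.

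The Lagrange interpolant of $h$ at these points is bounded on $J$ by $\alpha(C/\lambda)^n$. By Cauchy's estimate, the interpolation error on $J$ is at most $(2r)^n\sup_J|h^{(n)}|/n!\le2^{-n}$. Optimizing over $n$ gives
$$\sup_Jh\le4\,\alpha^{c/\log(C/\lambda)}.\tag{15}$$

*Step 3: every point of $\mathcal M$ is near $\mathcal N$.* Fix $x\in\mathcal M$. The holomorphic bound of Step 1, applied to $\mathcal M$, shows that $\exp_x$ is $2$-bi-Lipschitz on a ball of radius $c'$. So for some $r_0=c'$, the geodesic ball of radius $r_0$ about $x$ has normalized volume at most $1/16$.

Use polar coordinates about $x$, up to the cut locus. For a minimizing geodesic $\gamma$ from $x$, let $\Theta(t)$ be the volume density along it, and let $E=\{t\ge r_0:h(t)\le\eta\}$. By averaging over directions, some such geodesic satisfies
$$\int_E\Theta\ge\frac1{16}\int\Theta.$$
Bishop's inequality [9] gives $(\log\Theta)'\le C'd$ for $t\ge r_0/2$. Hence $\Theta(t)\le C'd\int\Theta$ for every $t\ge r_0$, and $E$ has length at least $c'/d$.

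Since $E\subseteq[0,D]$, some interval $[t_0-r,t_0+r]$ with $t_0\in E$ meets $E$ in length at least $c'/d$. Apply (15) there with $\lambda=c'/d$. Then apply it at most $\lceil D/r\rceil$ more times with $\lambda=1$, each time moving the center by $r$ towards $0$. The assumption $\eta\le d^{-C'}$ keeps $h$ below the threshold of Step 1 throughout. We obtain
$$\mathbf d(x,\mathcal N)\le\eta_1:=C'\eta^{c'/\log d}\quad\text{for all }x\in\mathcal M.$$
By taking the constant in $\eta\le d^{-C'}$ large, we make $\eta_1$ as small as needed below.

*Step 4: the projection is a diffeomorphism.* Let $\Pi:\mathcal M\to\mathcal N$ be the nearest point projection. Take $x\in\mathcal M$, a unit vector $v\in T_x\mathcal M$, and a unit normal $n$ to $\mathcal N$ at $\Pi(x)$. The point $\exp_x(tv)$ is within $C't^2$ of $x+tv$, and within $\eta_1$ of $\mathcal N$. By (2) for $\mathcal N$,
$$t\,|\langle v,n\rangle|\le C'(t^2+\eta_1).$$
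Taking $t=\sqrt{\eta_1}$ gives $|\langle v,n\rangle|\le C'\sqrt{\eta_1}\le1/2$.

The differential of the projection onto $\mathcal N$ has the normal space as its kernel, so $\Pi$ is a local diffeomorphism. It is onto because $\mathcal M$ is compact and $\mathcal N$ is connected.

Suppose that $\Pi(x)=\Pi(x')$ with $x\ne x'$. Then $n=(x'-x)/|x'-x|$ is normal to $\mathcal N$, so its projection onto $T_x\mathcal M$ has length at most $1/2$. But $|x'-x|\le2\eta_1$, so by (2) for $\mathcal M$, the vector $n$ is within $\eta_1/\tau$ of $T_x\mathcal M$. This is a contradiction. Thus $\Pi$ is a diffeomorphism that moves no point by more than $\eta_1$. □
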